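# Unsupervised Risk Estimation for Black-Box Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinhardt and Liang showed that a classifier's risk can be estimated without labels when the input has three conditionally independent views, the loss is a sum over the views, and three $k\times k$ score matrices are invertible. We first obtain their sample complexity for an *arbitrary* loss, such as the 0/1 loss of a network that mixes the views. We then show that with many views, none of which has much influence on the expected loss, the rank condition and the lower bound on class probabilities can be dropped as well. In that setting, for bounded losses and fixed $k$, the sample complexity is $\epsilon^{-2}\max(\gamma,\epsilon)^{-(4k-4)}$ up to a logarithmic factor, where $\gamma\ge0$ is the separation between classes. Our estimators evaluate the model on inputs spliced together from several examples.

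## 1. Introduction

In *unsupervised risk estimation* (Donmez et al., 2010), we are handed a model $\theta$ and $m$ unlabeled draws from $p^*$, and must estimate $R=\mathbb E_{p^*}[L(\theta;x,y)]$. Suppose that $x$ consists of three views that are independent given the label $y\in[k]$. Steinhardt & Liang (2016a, Theorem 2.2) estimate $R$, up to a renaming of the classes, from

$$\mathrm{poly}(k,\pi_{\min}^{-1},\lambda^{-1},\tau)\cdot\log(2/\delta)/\epsilon^2$$

examples. Here $\epsilon$ is the accuracy, $\delta$ is the failure probability, and $\tau$ bounds second moments. Their theorem has three further requirements:

1. The label-dependent part of the loss must be a sum of per-view scores. This excludes the hinge loss, the 0/1 loss of the combined classifier, and models in which views interact.
2. Each view's matrix of mean scores must have least singular value at least $\lambda>0$. This fails whenever the scores span fewer than $k$ dimensions.
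3. Every class must have probability at least $\pi_{\min}>0$.

We remove the first requirement at no cost, and all three when no single view matters too much. Our starting point is that exchanging views between examples of the same class preserves their distribution. We can therefore learn about the labels by running the model on such splices.

The closest work is the published version of that theorem (Steinhardt & Liang, 2016b), which also allows explicit finite sums of products of per-view functions. Work following Dawid & Skene (1979), such as Jaffe et al. (2015), estimates the accuracies of conditionally independent classifiers. Balasubramanian et al. (2011) assume Gaussian scores.

Three linearly independent views are known to identify the whole joint distribution (Allman et al., 2009), and Guo et al. (2026) study estimation of its functionals. Bonhomme et al. (2016) recover class-conditional expectations by reweighting one view with the others. Our three-view estimator combines their idea with splicing to get a finite-sample bound that does not depend on the dimension of $x$.

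Without full rank, $2k-1$ discrete features that each separate all classes identify a mixture (Tahmasebi et al., 2018), and $(1/\zeta)^{O(k)}$ samples suffice at separation $\zeta$ (Gordon et al., 2024). For one-parameter families, the rate without separation is $m^{-1/(4k-2)}$ (Heinrich & Kahn, 2018; Wu & Yang, 2020). We reach that exponent with arbitrary, differently distributed views, with no features supplied, and for a loss that depends jointly on all views.

We prove three results:

- **Arbitrary losses:** the three-view bound holds without additivity, in polynomial time (Theorem 2.2).
- **No rank condition:** under an influence bound, $k^{O(k)}\epsilon^{-2}\max(\gamma,\epsilon)^{-(4k-4)}$ examples suffice up to a logarithm, with no dependence on $\lambda$ or $\pi_{\min}$ (Theorem 3.2, our main result).
- **Optimality:** for each fixed $k$, both this rate and the influence bound are necessary, even for additive losses (Theorem 3.3).

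## 2. Framework and Estimation Algorithm

Let $k\ge2$ and $x=(x_1,\dots,x_V)$, with views in arbitrary measurable spaces. We observe i.i.d. examples $x^{(1)},\dots,x^{(m)}$. The model is fixed, and $\ell(x)\in\mathbb R^k$ is the vector with entries $\ell_i(x)=L(\theta;x,i)$. We can evaluate $\ell$ on any combination of views.

**Assumption 2.1** ($V$-view). *Under $p^*$, the views $x_1,\dots,x_V$ are independent given $y$.*

Put $\pi_j=p^*(y=j)$ and $\mu_j=\mathbb E[\ell(x)\mid y=j]$. The risk and Steinhardt and Liang's *optimistic risk* are

$$R=\sum_j\pi_j\mu_{j,j},\qquad \tilde R=\min_{\sigma\in\mathrm{Sym}(k)}\sum_j\pi_j\mu_{j,\sigma(j)}.$$

In this section $V=3$. Write $\ell_i(x)=A(x)-f_i(x)$, where $A$ may be zero and $f$ is arbitrary. Let $h_v\in\mathbb R^k$ be a score vector computed from $x_v$ and, if desired, independent randomness. Let $M_v$ be the matrix with columns $\mathbb E[h_v\mid y=j]$.

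For an additive model, $h_v$ is the vector of scores of view $v$, so that $f=h_1+h_2+h_3$. For a black box, we can take $h_v=f(x_v,x'_{-v})$, filling in the other views from a fresh example $x'$ each time. For the 0/1 loss with $A=1$, this makes $M_v$ the classifier's confusion matrix when only view $v$ is genuine.

If $M_v$ is invertible, then $q_v=M_v^{-1}h_v$ satisfies $\mathbb E[q_{v,j}\mid y]=\mathbb I[y=j]$. Take three independent examples. From each, keep one view and use a different view to estimate its label:

$$\tilde x=\big(x_1^{(1)},x_2^{(2)},x_3^{(3)}\big),\qquad W_j=\pi_j^{-2}\,q^{(1)}_{2,j}\,q^{(2)}_{3,j}\,q^{(3)}_{1,j}.$$

Given $\tilde x$ and the three labels, $W_j$ has mean $\pi_j^{-2}$ if all three labels equal $j$, and mean zero otherwise. The first event has probability $\pi_j^3$, and on it $\tilde x$ is distributed as an example of class $j$. Hence, for every $F$ for which the expectations exist,

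$$\mathbb E[W_jF(\tilde x)]=\pi_j\,\mathbb E[F(x)\mid y=j].\tag{1}$$

The method of moments supplies $\pi$ and $M_v$, and taking $F=f_i$ gives the following result.

**Theorem 2.2.** *Suppose Assumption 2.1 holds with $V=3$. Let $\pi_{\min}=\min_j\pi_j$ and $\lambda=\min_v\sigma_k(M_v)$ be positive, and suppose that for all $v,j,i$,*

$$\mathbb E[\|h_v\|_2^2\mid y=j]\le\tau^2,\qquad \mathbb E[A(x)^2]\le\tau^2,\qquad \mathbb E[f_i(\tilde x)^2]\le9\tau^2 .$$

*For $0<\epsilon,\delta<1$, we can estimate $\tilde R$ within $\epsilon$ with probability $1-\delta$ from*

$$m=\mathrm{poly}(k,\pi_{\min}^{-1},\lambda^{-1},\tau)\cdot\log(2/\delta)/\epsilon^2$$

*examples, using $O(m)$ evaluations of $A,f,h_v$ and $m\cdot\mathrm{poly}(k)$ further time.*

The proof is in Section A. For an additive model the first moment condition implies the third, so Theorem 2.2 contains the theorem of Steinhardt and Liang.

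## 3. From Rank to Influence

We now remove $\lambda$ and $\pi_{\min}$. From here on, $\ell(x)\in[0,1]^k$, $\|\cdot\|$ is the sup norm, and classes of probability zero are ignored.

The target needs some care. If the classifier is constant and the views are uninformative, then $\tilde R=1-\max_j\pi_j$, which unlabeled data cannot reveal. We therefore estimate

$$R_*=\sum_j\pi_j\min_i\mu_{j,i}.$$

Call the model *aligned* if $\mu_{j,j}\le\mu_{j,i}$ for all $j,i$. This is the condition Steinhardt and Liang use to conclude that $\tilde R=R$. Under it, $R_*=\tilde R=R$, so we estimate the true risk. If the model is aligned with margin $\gamma$ (their *class separation*), then $\|\mu_j-\mu_{j'}\|\ge\gamma$ for $j\ne j'$, as one sees by adding the margin inequalities for $(j,j')$ and $(j',j)$.

One obstacle remains. If the model listens to a single view, the other views cannot tell us whether it is right. We measure this by changing the class of an input one view at a time.

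**Definition 3.1** (Influence). Let $x,x'$ be independent examples from classes $j,j'$, and put $\phi_{jj'}(t)=\mathbb E[\ell(x'_{1:t},x_{t+1:V})]$. The *influence* is

$$\iota=\max_{j,j'}\ \max_{1\le t\le V}\|\phi_{jj'}(t)-\phi_{jj'}(t-1)\|.$$

The path $\phi_{jj'}$ runs from $\mu_j$ to $\mu_{j'}$ in $V$ steps, and $\iota$ is the longest step. A Lipschitz function of an average of bounded view embeddings has $\iota=O(1/V)$ under every distribution. Discontinuous losses can also have small influence. For example, the 0/1 loss of a majority vote over binary views, with conditional means in $[1/4,3/4]$, has $\iota=O(V^{-1/2})$.

**The estimator.** We search for labels under which the views look independent *to the model*, and report the risk under those labels.

A *blocking* $\mathcal S$ is a partition of $[V]$ into at most $B=4k^4$ intervals, called blocks. A *probe* is a function $x\mapsto\ell_i(\tilde x)$, where each block of $\tilde x$ is copied either from $x$ or from a specified sample point. The probe *reads* the blocks copied from $x$. In particular, $\ell_i$ is a probe. A *test* is a product of at most $2k$ probes for the same blocking.

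A *labeling* partitions the sample into at most $k$ nonempty *cells*. For a cell $a$, let $\hat\pi_a=|a|/m$, let $\hat P_a$ be its empirical distribution, and let $\hat P_a^{\mathcal S}$ draw each block from an independent uniform member of $a$. We write $Pg$ for the expectation of $g$ under $P$. Put $\hat\mu_a=\hat P_a\ell$, and define $\hat\phi_{ab}$ as in Definition 3.1 with $x\sim\hat P_a$ and $x'\sim\hat P_b$.

Given $\epsilon$ and $\gamma$, set

$$s=\max(\gamma,\epsilon),\quad \beta=s/16,\quad n=2k,\quad T=4k^2,\quad \Lambda=4nTB,\quad K=n(4B)^n,$$

$$r=\frac\beta\Lambda,\qquad \eta=\frac{\epsilon}{20n\Lambda},\qquad \Delta=\frac{\eta\, r^{n-2}}{K},\qquad \omega=\frac{16T\Delta}{\beta}.$$

Thus $\Delta=k^{-O(k)}\epsilon s^{2k-2}$. A cell is *heavy* if $\hat\pi_a\ge\omega$, and *light* otherwise.

> **Algorithm 1.** Find a labeling that is *admissible*, meaning:
>
> (i) $\hat\pi_a|\hat P_ag-\hat P_a^{\mathcal S}g|\le\Delta$ for every cell $a$, blocking $\mathcal S$, and test $g$ for $\mathcal S$.
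>
> (ii) For distinct heavy cells $a,b$, every step of $\hat\phi_{ab}$ has norm at most $\beta/(2T)$.
>
> (iii) If $\gamma>\epsilon$, distinct heavy cells satisfy $\|\hat\mu_a-\hat\mu_b\|>\beta$.
>
> Output its *value* $\sum_a\hat\pi_a\min_i\hat\mu_{a,i}$. If no labeling is admissible, output $0$.

**Theorem 3.2.** *Let $0<\epsilon,\delta<1$, $0\le\gamma\le1$ and $s=\max(\gamma,\epsilon)$. Suppose that Assumption 2.1 holds, that $\|\mu_j-\mu_{j'}\|\ge\gamma$ for $j\ne j'$, and that $\iota\le s/(256k^2)$. Then Algorithm 1 estimates $R_*$ within $\epsilon$ with probability $1-\delta$ from*

$$m=k^{O(k)}\cdot\frac{\log(2V/\epsilon\delta)}{s^{4k-4}\,\epsilon^2}\tag{2}$$

*examples. If $\gamma\ge\epsilon$, then $\tilde R$ can also be estimated within $\epsilon$, without alignment, from $O(\gamma^{-2})$ times as many examples.*

For fixed $\gamma>0$, the error tends to zero at the parametric rate, up to a logarithm, although $V$ and $\iota$ stay fixed. Taking $\gamma=0$ assumes no separation at all, and the sample size scales as $\epsilon^{-(4k-2)}$. Neither regime can be improved beyond the logarithm.

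**Theorem 3.3.** *For each $k\ge2$ there are $c_k,C_k>0$ such that the following hold whenever $V\ge C_k$, $s\le c_k$ and $\delta<1/4$.*

*(a) Any estimator with the first guarantee of Theorem 3.2 needs*
$$m\ge c_k\frac{\log(1/4\delta)}{s^{4k-4}\epsilon^2}.$$

*(b) If the influence bound is relaxed to $\iota\le C_ks$, no sample size suffices.*

*Both statements hold even for additive losses and models aligned with margin $\gamma$.*

The proof is in Section D. For fixed $k$, black-box models are thus no harder than additive ones in this setting, up to a logarithm.

## 4. From Rank to Influence: Proofs

Section B shows that, with probability $1-\delta$, the true labeling is admissible and has value within $\epsilon/4$ of $R_*$. The first part of Theorem 3.2 then follows from a deterministic statement. The claim about $\tilde R$ is proved in Section C.

**Proposition 4.1.** *The values of any two admissible labelings differ by at most $3\epsilon/4$.*

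Fix two admissible labelings and list the cells of both, at most $n$ in all. Put $w_a=\hat\pi_a$ for cells of the first and $w_a=-\hat\pi_a$ for cells of the second. Call two distinct heavy cells of the same labeling *siblings*. The light cells have total absolute weight at most

$$n\omega\le\Delta/r\le\eta.\tag{3}$$

### Finding separating features

For a blocking $\mathcal S$, write $Q_a=\hat P_a^{\mathcal S}$. For $S\in\mathcal S$, define the pseudometric

$$d_S(a,b)=\max\{|Q_ah-Q_bh|:h\text{ is a probe reading only }S\}.$$

The hybrid argument (Goldwasser & Micali, 1984) turns a difference in expected loss into differences on many blocks.

**Lemma 4.2.** *There is a blocking such that any siblings with $d=\|\hat\mu_a-\hat\mu_b\|>\beta$ have $d_S(a,b)\ge d/(4TB)$ for at least $T$ blocks $S$.*

*Proof.* For such a pair, choose its order and a coordinate $i$ so that $\hat\mu_{b,i}-\hat\mu_{a,i}=d$. For $0\le l\le T$, let $t_l$ be the first $t$ with $\hat\phi_{ab}(t)_i\ge\hat\mu_{a,i}+ld/T$. By (ii), each overshoot is at most $\beta/(2T)$. So this coordinate rises by at least $d/(2T)$ between $t_{l-1}$ and $t_l$.

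Cut $[V]$ at these points for all such pairs. This gives at most $1+k(k-1)T\le B$ blocks.

At any cut point $t$, define $\phi^Q_{ab}(t)$ using $Q_a,Q_b$ in place of $\hat P_a,\hat P_b$. Make these two replacements one at a time. Each time, fixing the other part of the input leaves a probe, so (i) gives

$$\|\phi^Q_{ab}(t)-\hat\phi_{ab}(t)\|\le2\Delta/\omega=\beta/(8T).$$

Thus $\phi^Q_{ab}(\cdot)_i$ rises by at least $d/(4T)$ between $t_{l-1}$ and $t_l$, and by at least $d/(4TB)$ across some block $S$ in between. Blocks are independent under $Q_a$ and $Q_b$, so the rise across $S$ is an average of $Q_bh-Q_ah$ over probes reading only $S$. Each $l\ge1$ gives a different block. ∎

Fix this blocking and put $\nu_a=Q_a\ell$. Both labelings partition the same sample, so $\sum_aw_a\hat P_a=0$. By (i),

$$|w_a|\,\|\nu_a-\hat\mu_a\|\le\Delta,\qquad \Big|\sum_aw_aQ_ag\Big|\le n\Delta\quad\text{for every test }g.\tag{4}$$

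Let $D(a,b)\in[0,1]$ be the $(n-1)$th largest of the numbers $d_S(a,b)$, or zero if there are fewer than $n-1$ blocks. A *cluster at level $u$* is a connected component of the graph joining cells with $D(a,b)\le u$.

Two cells in such a cluster are joined by a path of at most $n-1$ edges, and each edge has $d_S>u$ on at most $n-2$ blocks. The two cells therefore have $d_S\le nu$ on all but $(n-1)(n-2)<T$ blocks. By Lemma 4.2 and $\Lambda r=\beta$, siblings in a common cluster at level $u\ge r$ satisfy

$$\|\hat\mu_a-\hat\mu_b\|\le\Lambda u,\qquad \|\nu_a-\nu_b\|\le\Lambda u+2\Delta/\omega\le2\Lambda u.\tag{5}$$

### Splitting the moment equations

Equation (4) says that the two labelings nearly cancel in total. We next show that they nearly cancel within each cluster. This is a quantitative relative of the splitting theorem of Lovitz & Petrov (2023). The proof adapts divided differences and Newton interpolation to non-identical blocks. Write $w(I)=\sum_{a\in I}w_a$.

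**Lemma 4.3.** *Let $0<u\le1$, and let $I$ be a set of cells with $D(a,b)\ge u$ whenever $a\in I$ and $b\notin I$. For every $a_1\in I$,*

$$|w(I)|\le\frac{K\Delta}{u^{n-1}},\qquad \Big\|\sum_{a\in I}w_a(\nu_a-\nu_{a_1})\Big\|\le\frac{K\Delta}{u^{n-2}}.$$

*Proof.* Say that a function $g$ has *order* $t$ if:

- it depends on at most $t$ blocks;
- it is a linear combination of products of at most $t$ probes, with total absolute coefficient at most $2^t$;
- $Q_ag=0$ for at least $t$ cells $a$.

We claim that every $g$ of order $t\le n-1$ satisfies

$$\Big|\sum_{a\in I}w_aQ_ag\Big|\le2^{n-1}n\Delta\,(2/u)^{n-1-t}.\tag{6}$$

Use downward induction on $t$, and call a cell *live* if $Q_ag\ne0$. If $I$ has no live cell, the sum is zero. If its complement has none, the sum is at most $2^tn\Delta$ by (4). These cases cover $t=n-1$.

Otherwise, take live cells $a\in I$ and $b\notin I$. Since $t\le n-2$, some block $S$ with $d_S(a,b)\ge u$ is unused by $g$. Let $h$ be a probe attaining $d_S(a,b)$, and put

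$$g'=g\cdot(h-Q_ah),\qquad g''=g\cdot(h-Q_bh).$$

By independence of blocks, each of these has mean zero on every cell where $g$ does. In addition, $Q_ag'=Q_bg''=0$, so both have order $t+1$. Since $g=(g'-g'')/(Q_bh-Q_ah)$, the induction hypothesis proves (6). Taking $g=1$ gives the first bound.

For the second bound, list $I=\{a_1,\dots,a_p\}$ and fix a coordinate $i$. Given blocks $S_1<\dots<S_t$ with $1\le t<p$, let $g_{S_1,\dots,S_t}(x)$ be the integral of $\ell_i$ against the following signed product measure:

- On $S_l$, use the point mass at $x_{S_l}$ minus the marginal of $Q_{a_l}$.
- On any other block, use the marginal of $Q_{a_{l+1}}$, where $l$ is the number of chosen blocks before it.

This function is a combination of probes with total absolute coefficient at most $2^t$. It has mean zero under $Q_{a_1},\dots,Q_{a_t}$, so it has order $t$.

Now consider the telescoping identity

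$$Q_a=Q_{a_1}+\sum_{S}Q_{a_1,<S}\otimes(Q_a-Q_{a_1})_S\otimes Q_{a,>S},$$

where block subscripts denote marginals. Expand the last factor around $Q_{a_2}$ in the same way, then around $Q_{a_3}$, and so on. After $p$ rounds, every remainder term contains a marginal of $Q_a-Q_{a_l}$ for each $l\le p$, so it vanishes for $a\in I$. Hence

$$\nu_{a,i}-\nu_{a_1,i}=\sum_{t=1}^{p-1}\ \sum_{S_1<\dots<S_t}Q_ag_{S_1,\dots,S_t}\qquad(a\in I).$$

There are at most $B^n$ terms, each of order at least one. Multiply by $w_a$, sum over $I$, and apply (6). ∎

### Proof of Proposition 4.1

We first bound the diameter of a cluster. Put $\rho(u)=2\Lambda u$ for $r\le u\le1$, except that $\rho(r)=0$ when $\gamma>\epsilon$. In that case, (iii) and (5) show that no siblings share a cluster at level $r$. In all cases, siblings in a cluster at level $u$ have $\|\nu_a-\nu_b\|\le\rho(u)$, and $\rho(r)\le\epsilon/8$.

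Let $J$ be a cluster at level $u\in[r,1]$, and put $\pi(J)=\sum_{c\in J}|w_c|$. We claim that any heavy $a,b\in J$ satisfy

$$\|\nu_a-\nu_b\|\le2\rho(u)+4\eta/\pi(J).\tag{7}$$

Only cells from different labelings need an argument. Split $J=J^+\cup J^-$ by the sign of $w$, with $a\in J^+$ and $b\in J^-$. Then

$$\sum_{c\in J}w_c(\nu_c-\nu_a)=\sum_{c\in J^+}\hat\pi_c(\nu_c-\nu_a)-\sum_{c\in J^-}\hat\pi_c(\nu_c-\nu_b)-\pi(J^-)(\nu_b-\nu_a).$$

The left side has norm at most $\eta$ by Lemma 4.3. By (3), the two sums on the right have total norm at most $\pi(J)\rho(u)+\eta$. Therefore

$$\pi(J^-)\|\nu_a-\nu_b\|\le\pi(J)\rho(u)+2\eta.$$

Adding the symmetric inequality for $J^+$ proves (7).

We now move mass up the tree of clusters, a device used by Heinrich & Kahn (2018). Place the signed mass $w_a$ at $\nu_a$. Moving mass $w$ a distance $d$ changes the integral of $\nu\mapsto\min_i\nu_i$ by at most $|w|d$. Represent each cluster by its heaviest cell, breaking ties in a fixed order.

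First move each cell's mass to its representative at level $r$. By (3), (7) and $\sum_a|w_a|=2$, this costs at most

$$4\rho(r)+4n\eta+\eta\le\epsilon/2+(4n+1)\eta.$$

Next raise the level. When a cluster $I$ merges into $J$ at level $u>r$, move its mass $w(I)$ to the representative of $J$. At most $n-1$ such moves change the representative. If the representative of $I$ is light, the move costs at most $\eta$. Otherwise Lemma 4.3 gives $|w(I)|\le\min\{\pi(J),K\Delta/u^{n-1}\}$, so by (7) the move costs at most

$$|w(I)|\big(4\Lambda u+4\eta/\pi(J)\big)\le4\Lambda K\Delta/u^{n-2}+4\eta\le(4\Lambda+4)\eta.$$

At level $1$ there is a single cluster, of total mass zero. Finally, replacing $\nu_a$ by $\hat\mu_a$ costs at most $n\Delta$ by (4). The two values therefore differ by at most $\epsilon/2+5n\Lambda\eta=3\epsilon/4$. ∎

## 5. Discussion

Conditional independence lets us estimate the risk without any assumption on how the model combines its views. Our two upper bounds cover different situations. Theorem 2.2 needs three views and is efficient, but keeps a rank condition. Theorem 3.2 has no rank condition, but it is only a sample complexity result, since Algorithm 1 searches over all labelings. It also calls for many views: because $\|\mu_j-\mu_{j'}\|\le V\iota$, classes at distance $s$ require $V\ge256k^2$.

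**Open question.** For fixed $k$, can the rate (2) be attained in polynomial time, or without the logarithm?

**Open question.** For a classifier with small influence and high accuracy on every class, do $\mathrm{poly}(k)/\epsilon^2$ examples suffice?

## A. Proof of Theorem 2.2

Write $\mathrm{poly}$ for a polynomial in $k,\pi_{\min}^{-1},\lambda^{-1},\tau$. We use the following result, which builds on Anandkumar et al. (2012).

**Theorem A.1** (Steinhardt & Liang, 2016b, Theorem 1). *Let $h_1,h_2,h_3\in\mathbb R^k$ be independent given $y$, with $\pi_{\min},\lambda,\tau$ as in Theorem 2.2. For $0<\xi,\delta<1$, one can estimate all $M_v$ in Frobenius norm and $\pi$ in sup norm to error $\xi$, up to a common permutation of the classes, with probability $1-\delta$. This takes $m=\mathrm{poly}\cdot\log(2/\delta)/\xi^2$ samples and time $m\cdot\mathrm{poly}(k)$.*

Apply it with failure probability $1/8$ and $\xi\le\min(\lambda,\pi_{\min})/2$, and condition on success. The permutation does not affect $\tilde R$, so we take it to be the identity.

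We have $W_j=\langle C_j,H\rangle$, where $H=h_2^{(1)}\otimes h_3^{(2)}\otimes h_1^{(3)}$ and $C_j$ is $\pi_j^{-2}$ times the tensor product of the $j$th rows of $M_2^{-1},M_3^{-1},M_1^{-1}$. Conditioning on the labels shows that $\mathbb E[\|H\|_F^2\mid\tilde x]\le\tau^6$.

Let $\hat C_j$ be the plug-in estimate. We have $\|\hat M_v^{-1}\|_{\rm op}\le2/\lambda$ and $\|\hat M_v^{-1}-M_v^{-1}\|_{\rm op}\le2\xi/\lambda^2$. The same bounds hold for $\hat\pi_j^{-1}$, with $\pi_{\min}$ in place of $\lambda$. Replacing the five factors one at a time gives

$$\|\hat C_j\|_F\le\kappa:=32\pi_{\min}^{-2}\lambda^{-3},\qquad \|\hat C_j-C_j\|_F\le\kappa\xi\,(3/\lambda+2/\pi_{\min}).$$

On a fresh triple, $\langle\hat C_j,H\rangle f_i(\tilde x)$ thus has second moment at most $9\kappa^2\tau^8$. By (1) and Cauchy–Schwarz, its mean is within $3\tau^4\|\hat C_j-C_j\|_F$ of $X_{ji}=\pi_j\mathbb E[f_i(x)\mid y=j]$.

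Take $\xi=\epsilon/\mathrm{poly}$ and average over $\mathrm{poly}/\epsilon^2$ triples. By Chebyshev's inequality and a union bound, with probability $7/8$ we obtain every $X_{ji}$ within $\epsilon/(2k)$, and $\mathbb E[A]$ within $\epsilon/2$. Since

$$\tilde R=\mathbb E[A]-\max_\sigma\sum_jX_{j,\sigma(j)},$$

a maximum-weight matching estimates $\tilde R$ within $\epsilon$. One run succeeds with probability at least $3/4$, and the median of $O(\log(2/\delta))$ independent runs succeeds with probability $1-\delta$. ∎

## B. Admissibility of the True Labeling

The sample size (2) ensures $m\Delta^2\ge Ck^5\log(mV/\delta)$ for any desired absolute constant $C$. In checking (i)–(iii), we condition on the labels.

**Condition (i).** A test is described by its blocking, its label coordinates and its sample indices. There are at most $V^B(k(m+1)^B+1)^n=\exp(O(k^5\log(mV)))$ descriptions. Fix one. It refers to a set $Z$ of at most $nB$ sample points. As in sample compression arguments (Littlestone & Warmuth, 1986), condition on those points, so that the test $g$ is a fixed function.

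Let $a$ be the cell of class $j$, and put $a'=a\setminus Z$. If $a'$ is empty, then $\hat\pi_a\le nB/m\le\Delta$ and there is nothing to prove. Otherwise $\hat P_{a'}g$ is a mean of $|a'|$ independent variables in $[0,1]$.

Permuting the members of $a'$ separately within each block gives another i.i.d. sample from class $j$, by Assumption 2.1. Averaging its empirical mean over all such permutations gives $\hat P_{a'}^{\mathcal S}g$. By Jensen's inequality, Hoeffding's bound on the moment generating function holds for this average as well (the device is from Hoeffding, 1963).

Both quantities therefore lie within $m\Delta/(4|a'|)$ of $\mathbb E[g\mid y=j]$, except with probability $4e^{-m\Delta^2/8}$. Passing from $a'$ to $a$ changes the two distributions by at most $|Z|/|a|$ and $B|Z|/|a|$ in total variation, and changes the weight by at most $|Z|/m$. Thus

$$\hat\pi_a|\hat P_ag-\hat P_a^{\mathcal S}g|\le\Delta/2+(B+2)nB/m\le\Delta.$$

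A union bound gives (i) with probability $1-\delta/3$.

**Conditions (ii) and (iii).** Let $a,b$ be heavy cells of distinct classes $j,j'$. Each coordinate of $\hat\phi_{ab}(t)$ is a two-sample U-statistic with kernel in $[0,1]$, whose mean is the corresponding coordinate of $\phi_{jj'}(t)$. It deviates by more than $\xi$ with probability at most $2\exp(-2\min(|a|,|b|)\xi^2)$ (Hoeffding, 1963, Section 5).

For $\xi=\beta/(8T)$ we have $\omega\xi^2=\Delta\beta/(4T)\ge\Delta^2$. So with probability $1-\delta/3$, all these deviations are at most $\xi$. Since $\iota\le\beta/(4T)$, every empirical step is at most $\iota+2\xi\le\beta/(2T)$, which is (ii). When $\gamma>\epsilon$, the endpoints are at distance at least $\gamma-2\xi>\beta$, which is (iii).

**The value.** We no longer condition on the labels. If $a$ is the cell of class $j$, then $\hat\pi_a\hat\mu_{a,i}$ is the sample mean of $\mathbb I[y=j]\ell_i(x)$, taken as zero if the class is absent. By Hoeffding's inequality, with probability $1-\delta/3$ all these means are within $\Delta$ of $\pi_j\mu_{j,i}$. The value of the true labeling is then within $k\Delta\le\epsilon/4$ of $R_*$. Likewise, its empirical optimistic risk is within $k\Delta$ of $\tilde R$. ∎

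## C. Estimating the Optimistic Risk

Suppose $\gamma\ge\epsilon$. Run Algorithm 1 with accuracy $\epsilon\gamma/4$ in place of $\epsilon$, and output the empirical optimistic risk of the labeling found. Now $s=\gamma$, condition (iii) is in force, and $\eta/r=\epsilon/(10k)$.

Compare this labeling with the true one, as in Section 4. A cluster $I$ at level $r$ has at most one heavy cell from each labeling. Lemma 4.3 gives

$$|w(I)|\le\eta/r,\qquad \Big\|\sum_{a\in I}w_a\nu_a\Big\|\le\eta+\eta/r.$$

If $I$ has two heavy cells $a,b$, match them. By (3) and (4),

$$\|\hat\pi_a\hat\mu_a-\hat\pi_b\hat\mu_b\|\le2\eta+\eta/r+2\Delta\le5\eta/r.$$

Every other cell is light or is the only heavy cell in its cluster, so its weight is at most $2\eta/r$. Pad both labelings to $k$ cells with empty cells, and match the remaining cells arbitrarily. The two empirical optimistic risks differ by at most $5k\eta/r=\epsilon/2$. Adding the sampling error from Section B completes the proof of Theorem 3.2. ∎

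## D. Proof of Theorem 3.3

We match moments, following Heinrich & Kahn (2018) and Wu & Yang (2020), and design a loss that detects the remaining difference. All constants depend only on $k$.

**A curve of mixing distributions.** Consider the map $(\pi,b)\mapsto(\sum_j\pi_jb_j^l)_{l=0}^{2k-1}$ on $\mathbb R^{2k}$. At $\pi_j=1/k$, $b_j=j$, its Jacobian is a confluent Vandermonde matrix up to column scaling, so it is invertible. Hence there is a smooth curve $(\pi(z),b(z))$, starting at this point, on which moments $0,\dots,2k-2$ are constant and moment $2k-1$ has derivative one.

We have $\pi_k'(0)\ne0$. To see this, let $G(t)=\prod_{j<k}(t-j)^2$ and $q(t)=(t-k-G(k)/G'(k))\,G(t)$. The polynomial $q$ is monic of degree $2k-1$, and $q'(k)=0$. Differentiating $\sum_j\pi_jq(b_j)$ at zero gives $1=\pi_k'(0)q(k)$.

Define

$$\Psi(z)=\sum_j\pi_j(z)\sum_{l<j}(b_j(z)-e_l),$$

where $e_l=l+1/2$ for $l<k-1$. The last threshold enters only through $-\pi_ke_{k-1}$, so one of the choices $e_{k-1}\in\{k-1/2,\,k-1/3\}$ gives $\Psi'(0)\ne0$. Fix that choice. There are $z_0,c>0$ such that, on $[0,z_0]$, all weights are positive, $|b_j(z)-j|\le1/12$, and $|\Psi(z)-\Psi(0)|\ge cz$.

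**The distributions and the loss.** Let $H=\max\{8k,6k/(cz_0)\}$ and $\alpha=Hs$. Choose $c_k$ small enough that $\alpha(k+1)\le1/4$.

Under $p_z$, class $j$ has probability $\pi_j(z)$. Given class $j$, the first $V_0$ views are independent $\mathrm{Bernoulli}(1/2+\alpha b_j(z))$ variables, and the remaining views are constant. With $\bar x$ the mean of the first $V_0$ views, set

$$\ell_i(x)=\frac12-\frac1{2k}\sum_{l<i}\Big(\bar x-\frac12-\alpha e_l\Big).$$

This loss is additive and lies in $[0,1]$, and

$$\mu_{j,i}=\frac12-\frac{\alpha}{2k}\sum_{l<i}(b_j-e_l).$$

We have $b_j-e_l\ge1/4$ for $l<j$, and $b_j-e_l\le-1/4$ for $l\ge j$. So the model is aligned with margin at least $\alpha/(8k)\ge s$. Its influence is at most $\alpha k/(2V_0)$, and its risk is $1/2-\alpha\Psi(z)/(2k)$.

Take $z=6k\epsilon/(c\alpha)\le z_0$. The risks under $p_0$ and $p_z$ differ by at least $3\epsilon$, so an accurate estimator distinguishes these distributions.

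**Part (b).** Take $V_0=1$. Then $\iota\le Hks/2$. The unlabeled distributions coincide, because the first moment is constant along the curve. No estimator can distinguish them.

**Part (a).** Take $V_0=\lceil128Hk^3\rceil$, so that $\iota\le s/(256k^2)$. For each $x\in\{0,1\}^{V_0}$,

$$p_z(x)=\sum_j\pi_j(z)\prod_{v\le V_0}\Big(\frac12+(2x_v-1)\alpha b_j(z)\Big).$$

This is a polynomial in $\alpha$ whose coefficients through degree $2k-2$ do not depend on $z$. Hence

$$|p_z(x)-p_0(x)|\le Cz\alpha^{2k-1}\le C'\epsilon s^{2k-2}.$$

Since $p_0(x)\ge4^{-V_0}$, the unlabeled distributions satisfy $\mathrm{KL}(p_z\|p_0)\le\chi^2(p_z\|p_0)\le C''\epsilon^2s^{4k-4}$.

By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the two error probabilities of any test based on $m$ examples sum to at least $\frac12\exp(-m\,\mathrm{KL}(p_z\|p_0))$. For an accurate estimator this sum is at most $2\delta$, which gives the stated bound on $m$. ∎
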